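# Weak Cluster Sets of an Implicit Cesàro Scheme for Nonexpansive Semigroups and Contractive Systems of Variational Inclusions without a Common Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit viscosity scheme of Sunthrayuth and Kumam in a Hilbert space without assuming that its three problems have a common solution. Suppose that the semigroup has a fixed point and that the other two problems define a fixed $q$-contraction $G$. For a continuous viscosity mapping that is bounded on bounded sets, the scheme follows the solutions of $z_t=\sigma_tGz_t$, where $\sigma_t$ is the Cesàro mean. We show that $z_t$ can diverge weakly, even for $Gx=b+qx$ and a smooth convex gradient flow. Its weak cluster set is a separable weak continuum inside an explicit ball. Conversely, every separable weak continuum in a strictly smaller concentric ball occurs for some semigroup on a larger space. Finally, a closed convex set forces weak convergence for all semigroups with that fixed point set and all $b$ exactly when it is affine or its affine hull has finite codimension.

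## 1. Introduction

In what follows $H$ is a real Hilbert space, $P_C$ is the projection onto a closed convex set $C$, and $0<q<1$. A *$q$-contraction* is a mapping with Lipschitz constant at most $q$. Let $\mathcal S=\{T(s):s\ge0\}$ be a strongly continuous semigroup of nonexpansive mappings of $H$. Its common fixed point set $F(\mathcal S)$ is always assumed nonempty. By the nonlinear ergodic theorem [1], the means

$$\sigma_tx=\frac1t\int_0^tT(s)x\,ds\tag{1.1}$$

converge weakly as $t\to\infty$ to a point $Rx\in F(\mathcal S)$.

Sunthrayuth and Kumam [2] combined these means with a system of variational inclusions and a system of mixed equilibrium problems. With fixed resolvent parameters, their scheme is

$$x_n=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)\sigma_{t_n}Gx_n.\tag{1.2}$$

Here $f$ is $\phi$-strongly pseudocontractive, $A$ is a strongly positive bounded linear operator, and $G=QV$. The mapping $V$ is a product of nonexpansive equilibrium resolvents, and

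$$Q=(I+\rho_1M_1)^{-1}(I-\rho_1B_1)(I+\rho_2M_2)^{-1}(I-\rho_2B_2),\tag{1.3}$$

where $M_i$ is maximal monotone, $B_i$ is $L_i$-Lipschitzian and relaxed $(c_i,d_i)$-cocoercive, and $0<\rho_i\le2(d_i-c_iL_i^2)/L_i^2$. They assume that the three problems have a common solution.

These conditions make $B_i$ strongly monotone (compare [3]). If either step size is below its upper bound, then $G$ is a strict contraction by [2, Lemma 2.10]. A common solution can then exist only if the single fixed point of $G$ happens to lie in $F(\mathcal S)$. We ask: *what does (1.2) compute when it does not?*

**Definition 1.1.** For a $q$-contraction $G:H\to H$, define $z_t$, $z^*$ and the *ergodic defect* $\delta$ by

$$z_t=\sigma_tGz_t,\qquad z^*=RGz^*,\qquad \delta=\limsup_{t\to\infty}\|\sigma_tGz^*-z^*\|.\tag{1.4}$$

Both fixed points exist and are unique, since $\sigma_t$ and $R$ are nonexpansive. We write $W$ for the set of weak cluster points of $z_t$ as $t\to\infty$.

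We shall see that $x_n-z_{t_n}\to0$ under mild assumptions. The question is therefore whether the ergodic theorem has an implicit version, saying that $z_t$ converges weakly to $z^*$.

The simplest case is $Gx=b+qx$. It comes from $V=I$, $M_i=0$, $\rho_i=1$, $B_2x=(1-\sqrt q)x$ and $B_1x=B_2x-b$. Putting $y_t=Gz_t$, $\alpha=1-q$ and $u=b/\alpha$ gives Browder's equation

$$y_t=\alpha u+(1-\alpha)\sigma_ty_t.\tag{1.5}$$

Shioji and Takahashi [4] proved strong convergence for (1.5) when $\alpha\to0$ and $t\to\infty$. Suzuki [5] treated $\alpha\to0$ with a fixed averaging interval. We have found no treatment of fixed $\alpha$ and $t\to\infty$.

The closest counterexamples concern strong convergence of explicit processes. Genel and Lindenstrauss [6], Baillon [7] and Hundal [8] constructed orbits that converge only weakly. Krengel and Lin [9] did so for Cesàro means. Recently, Bauschke and Tung obtained such means for firmly nonexpansive mappings [10] and alternating projections [11].

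For the implicit means, weak convergence itself fails. Theorems 3.2 and 3.3 describe the possible sets $W$, with the optimal radius $q\delta/(1-q^2)$. Theorem 3.5 identifies all fixed point sets that guarantee convergence. Corollary 3.6 gives one smooth convex gradient flow for which (1.5) diverges weakly for every $\alpha\in(0,1)$.

We borrow two ideas. Prescribing orbits and applying Kirszbraun's theorem comes from [6], and [10] does this along a weakly null curve with a stationary kernel. Successive quarter turns with little loss of norm come from [6–8]. The additional task here is to make the semigroup convert a weakly null part of its input into a displacement that the weak topology detects.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We begin with known results.

**Lemma 2.1** (see [1, 12]). *For each $x\in H$, $\sigma_tx\rightharpoonup Rx\in F(\mathcal S)$. For each bounded $B\subset H$ and each $h\ge0$,*
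$$\sup_{x\in B}\|\sigma_tx-T(h)\sigma_tx\|\to0\quad(t\to\infty).$$

**Lemma 2.2** (see [13]).

(i) *If $U:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $Ux=x$.*

(ii) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

(iii) *A continuous strongly monotone mapping $H\to H$ has exactly one zero.*

**Definition 2.3.** A *weak continuum* is a nonempty, weakly compact, weakly connected set. A nonempty closed convex set $C$ is *thick* if $\operatorname{span}(C-C)$, taken without closure, has finite codimension.

For example, the positive cone of $\ell^2$ is thick. A segment and the Hilbert cube in $\ell^2$ are not.

**Lemma 2.4.** *Let $W_0$ be a weak continuum in the closed ball of radius $r$ about $0$ in a separable Hilbert space. There is a $1$-Lipschitz path $a$, defined on $[0,\infty)$ and lying in that ball, whose weak cluster set at infinity is $W_0$.*

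*Proof.* On the ball, the weak topology is induced by the norm $|x|=\sum_i2^{-i}|\langle x,e_i\rangle|$, where $\{e_i\}$ is an orthonormal basis. By compactness and connectedness, from any point of $W_0$ there starts a finite $1/m$-chain in $W_0$ that is $1/m$-dense for this norm. Concatenating such chains gives $w_i\in W_0$ with $|w_{i+1}-w_i|\to0$ and cluster set $W_0$. Traverse the segments $[w_i,w_{i+1}]$ at Hilbert speed at most one, spending at least unit time on each. □

**Lemma 2.5.** *Let $C$ be closed and convex with $0\in C$. Fix $\varrho>0$ and put*
$$C'=\{c\in C:\|c\|\le\varrho\},\qquad [v]=\sup_{c\in C'}|\langle v,c\rangle|.$$

(i) *If $C$ is thick, there are $\kappa>0$ and a finite-dimensional subspace $E$ such that $\kappa\|v\|\le2[v]+\|P_Ev\|$ for all $v$.*

(ii) *If $C$ is not thick, then for each finite-dimensional subspace $E$ and each $\varepsilon>0$ there is a unit vector $g\perp E$ with $[g]\le\varepsilon$.*

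*Proof.* (i) Choose $E$ with $H=\operatorname{span}C+E$, and let $B_E$ be its unit ball. The set $C'-C'+B_E$ is weakly compact, convex, symmetric and absorbing. By Baire's theorem it contains a ball of radius $\kappa>0$ about $0$. Now compare support functions.

(ii) Otherwise the weakly compact convex set $P_{E^\perp}(C'-C')$ has support function at least $\varepsilon\|\cdot\|$ on $E^\perp$. By separation it contains a ball of $E^\perp$. Hence $H=\operatorname{span}C+E$, a contradiction. □

By a *smooth gradient flow* we mean the semigroup of $x'=-\nabla\Phi(x)$, where $\Phi:H\to\mathbb R$ is convex and $\nabla\Phi$ is $1$-Lipschitz.

**Lemma 2.6.** *Let $C_1\supset C_2\supset\cdots$ be closed convex sets containing $0$, let $P_j=P_{C_j}$, and let $0<\varepsilon<1$. There are a smooth gradient flow with $F(\mathcal S)=\bigcap_jC_j$ and times $s_j\to\infty$ such that*

$$\|\sigma_{s_j}x-P_j\cdots P_1x\|\le\varepsilon\|x\|,\quad\forall x\in H,\ j\ge1.\tag{2.1}$$

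*Proof.* Put $\varepsilon_j=2^{-j-2}\varepsilon$ and $\lambda_1=1/2$, and define recursively

$$\tau_j=\frac{\log(1/\varepsilon_j)}{\lambda_j},\qquad s_j=\frac4\varepsilon\sum_{i\le j}\tau_i,\qquad\lambda_{j+1}=\min\Big\{\frac{\lambda_j}2,\frac{\varepsilon_j}{2s_j}\Big\}.$$

The function $\Phi=\frac12\sum_j\lambda_j\operatorname{dist}(\cdot,C_j)^2$ has minimizing set $\bigcap_jC_j$ and $1$-Lipschitz gradient $\sum_j\lambda_j(I-P_j)$.

Let $y\in C_{j-1}$, where $C_0=H$. The curve $c(s)=P_jy+e^{-\lambda_js}(y-P_jy)$ lies in $C_{j-1}$ and satisfies $P_jc(s)=P_jy$ and $\|c(s)\|\le\|y\|$. Therefore

$$\|c'(s)+\nabla\Phi(c(s))\|\le\sum_{i>j}\lambda_i\|y\|\le\frac{\varepsilon_j}{s_j}\|y\|.$$

Monotonicity of $\nabla\Phi$ gives $\|T(s)y-c(s)\|\le\varepsilon_j\|y\|$ for $s\le s_j$. Hence $\|T(s)y-P_jy\|\le2\varepsilon_j\|y\|$ for $\tau_j\le s\le s_j$. Composing these estimates, we obtain

$$\|T(s)x-P_j\cdots P_1x\|\le\tfrac\varepsilon2\|x\|\quad\text{for }\tau_1+\dots+\tau_j\le s\le s_j.$$

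The rest of $[0,s_j]$ has relative length $\varepsilon/4$, and there the left side is at most $2\|x\|$. Averaging gives (2.1). □

## 3. Main Results

One elementary estimate is used in all three theorems.

**Lemma 3.1.** *Let $z$ be the fixed point of a $q$-contraction $N$ of $H$. For $y\in H$ and $v=Ny-y$,*

$$\Big\|z-y-\frac v{1-q^2}\Big\|\le\frac{q\|v\|}{1-q^2}.\tag{3.1}$$

*In particular, $\|v\|/(1+q)\le\|z-y\|\le\|v\|/(1-q)$.*

*Proof.* We have $\|(z-y)-v\|=\|Nz-Ny\|\le q\|z-y\|$. Square both sides and complete the square in $z-y$. □

**Theorem 3.2.** *Let $G$ be a $q$-contraction of $H$, and use the notation of Definition 1.1.*

(i) *We have $\delta/(1+q)\le\limsup_{t\to\infty}\|z_t-z^*\|\le\delta/(1-q)$. Thus $z_t\to z^*$ if and only if $\delta=0$.*

(ii) *The set $W$ is a separable weak continuum in $F(\mathcal S)$, and*

$$\|w-z^*\|\le\frac{q\,\delta}{1-q^2},\quad\forall w\in W.\tag{3.2}$$

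(iii) *Let $f$ be continuous, pseudocontractive and bounded on bounded sets. Let $A$ be bounded and linear, $\gamma,\mu\ge0$, $0\le\alpha_n\to0$, $\limsup\beta_n<1$ and $t_n\to\infty$. Then (1.2) has a unique solution for large $n$, and $x_n-z_{t_n}\to0$. If $\{t_n\}$ increases and $t_{n+1}/t_n\to1$, the weak cluster set of $\{x_n\}$ is $W$.*

*Proof.* First, apply Lemma 3.1 with $N=\sigma_tG$ and $y=z^*$. The vectors $v=\sigma_tGz^*-z^*$ are bounded and tend weakly to $0$. This proves (i), (3.2) and the boundedness of $\{z_t\}$.

Next, Lemma 2.1 applied to the bounded set $\{Gz_t\}$ gives $z_t-T(h)z_t\to0$ for each $h$. So $W\subset F(\mathcal S)$ by Lemma 2.2(i). For $t'\le t$ we have $\|\sigma_tx-\sigma_{t'}x\|\le2(1-t'/t)\sup_s\|T(s)x\|$. By Lemma 3.1, there is a constant $K$ with

$$\|z_t-z_{t'}\|\le K(1-t'/t).\tag{3.3}$$

The path $z_t$ is therefore continuous and lies in a ball of a separable subspace, on which the weak topology is compact and metrizable. The set $W$ is the decreasing intersection of the weak closures of the tails of this path. Hence it is a weak continuum.

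Finally, put $a_n=\alpha_n/(1-\beta_n)$. Equation (1.2) says that $x_n$ is a zero of

$$\Psi_n=I-\sigma_{t_n}G-a_n\big(u+\gamma f-(I+\mu A)\sigma_{t_n}G\big).$$

This mapping is continuous. For large $n$ it is strongly monotone, with modulus $1-q-a_n(\gamma+q\|I+\mu A\|)\ge(1-q)/2$. So it has a unique zero, and

$$\|x_n-z_{t_n}\|\le\frac2{1-q}\|\Psi_nz_{t_n}\|=O(a_n).$$

The last assertion follows from (3.3). □

If the fixed point of $G$ lies in $F(\mathcal S)$, then it equals $z^*$ and $\delta=0$. This recovers strong convergence in the consistent case. The next theorem shows that, apart from the case of equality in (3.2), part (ii) lists every restriction on $W$.

**Theorem 3.3.** *Let $W_0$ be a weak continuum in a separable Hilbert space $X$, and suppose that*

$$r:=\sup_{w\in W_0}\|w\|<\frac{q\,\delta_0}{1-q^2}.\tag{3.4}$$

*There are a separable Hilbert space $H\supset X$, a nonexpansive semigroup on $H$ fixing $0$, and $b\in H$ such that, for $Gx=b+qx$,*
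$$z^*=0,\qquad\delta=\delta_0,\qquad W=W_0.$$

*Proof.* By scaling, assume $\delta_0=1$. Put $m=1/(1-q^2)$ and take the path $a$ from Lemma 2.4. In $Y=L^2(0,\infty)$ let $\zeta_\theta(s)=\sqrt2\,e^{\theta-s}\mathbf 1_{\{s\ge\theta\}}$ for $\theta\ge0$. Then

$$\langle\zeta_\theta,\zeta_\tau\rangle=e^{-|\theta-\tau|},\qquad\zeta_\theta\rightharpoonup0\quad(\theta\to\infty).$$

*First, we define the mappings that $\sigma_tG$ will imitate.* For $x\in X\oplus Y$, put

$$k_\theta(x)=\langle x,\zeta_\theta\rangle,\qquad L_\theta x=q^2P_Xx+k_\theta(x)\big(q^2\zeta_\theta+m^{-2}a(\theta)\big),\qquad v_\theta(x)=\zeta_\theta+L_\theta x.$$

Since $q^2+m^{-1}=1$ and $1+q^2m=m$, we have

$$v_\theta(\xi_\theta)=\xi_\theta,\quad\text{where }\xi_\theta=a(\theta)+m\zeta_\theta.\tag{3.5}$$

The norm of $L_\theta$ is at most the norm $q_0$ of the matrix $\begin{pmatrix}q^2&rm^{-2}\\0&q^2\end{pmatrix}$. Its singular values have product $q^4$ and difference $rm^{-2}$. By (3.4), $q_0-q^4/q_0=rm^{-2}<q-q^3$, and so $q_0<q$.

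Let $D=\{0\}\cup\{\xi_\tau:\tau\ge0\}$. Since $k_\theta(\xi_\tau)=me^{-|\theta-\tau|}$, every $x\in D$ satisfies $|\partial_\theta k_\theta(x)|=k_\theta(x)$ almost everywhere. Moreover,

$$\int_0^\infty|k_s(x)-k_s(x')|\,ds\le\frac2m\|x-x'\|^2,\quad\forall x,x'\in D.\tag{3.6}$$

Indeed, for $\xi_\tau$ and $\xi_{\tau'}$ with $d=|\tau-\tau'|$, the integral is at most $4m(1-e^{-d/2})$, while the squared distance is at least $2m^2(1-e^{-d})$. For $\xi_\tau$ and $0$, the corresponding bounds are $2m$ and $m^2$.

*Next, we build orbits.* We add to $v_\theta(x)$ a component that moves to a new orthogonal subspace at every step. It will vanish on averaging, and its loss of norm will compensate for the motion of $v_\theta(x)$. Put

$$\varepsilon=\sqrt{(q^2-q_0^2)/12},\qquad c=1+r+m,\qquad K=(1+c^2)/\varepsilon.$$

For $x\in D$ let $\ell_\theta(x)=\int_\theta^\infty k_s(x)\,ds\in[0,2m]$. Let $\chi_\theta(x)\in L^2(\mathbb R^2)$ be the indicator of $\{(s,y):s\ge\theta,\ 0\le y\le k_s(x)\}$. In $Z=(X\oplus Y)\oplus\mathbb R\oplus L^2(\mathbb R^2)$ define

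$$h_\theta(x)=\Big((q_0^2I-L_\theta^*L_\theta)^{1/2}x,\ \ K+\varepsilon\ell_\theta(x),\ \ 2\varepsilon\sqrt m\,\chi_\theta(x)\Big).$$

Let $H_0=X\oplus Y\oplus\big(\bigoplus_{j\ge0}Z\big)\oplus\mathbb R$, and let $\iota_j$ embed $Z$ as its $j$th copy. With the concave function $\theta(t)=\sqrt{\log(1+t)}$, set

$$y_j(x)=v_{\theta(j)}(x)+\iota_jh_{\theta(j)}(x),\qquad j\ge0,\ x\in D.$$

These vectors are uniformly bounded. Choose $b$ in the last summand of $H_0$ with $\|b\|=2\sup_{j,x}\|y_j(x)\|$, and put $y_{-1}(x)=b+qx$.

*Next, we verify that*

$$\|y_{j+1}(x)-y_{l+1}(x')\|\le\|y_j(x)-y_l(x')\|,\quad\forall j,l\ge-1,\ x,x'\in D.\tag{3.7}$$

*Case 1: $j=l$.* For $j\ge0$ and $\theta=\theta(j)$,

$$\|y_j(x)-y_j(x')\|^2=q_0^2\|x-x'\|^2+\varepsilon^2\Big[(\ell_\theta(x)-\ell_\theta(x'))^2+4m\int_\theta^\infty|k_s(x)-k_s(x')|\,ds\Big].$$

The bracket has nonpositive derivative in $\theta$, because $|\ell_\theta(x)-\ell_\theta(x')|\le2m$. This settles $j\ge0$. At $\theta=0$ the bracket is at most $6m$ times the integral in (3.6), hence at most $12\|x-x'\|^2$. Thus $\|y_0(x)-y_0(x')\|\le q\|x-x'\|$, which settles $j=-1$.

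*Case 2: exactly one of $j,l$ equals $-1$.* The right side of (3.7) is at least $\|b\|$, and the left side is at most $\|b\|$.

*Case 3: $j,l\ge0$ and $j\ne l$.* The components $\iota_jh$ and $\iota_lh$ are orthogonal, so

$$\|y_j(x)-y_l(x')\|^2=E_{\theta(j)}(x)+E_{\theta(l)}(x')-2\langle v_{\theta(j)}(x),v_{\theta(l)}(x')\rangle,\tag{3.8}$$

where

$$E_\theta(x)=\|v_\theta(x)\|^2+\|h_\theta(x)\|^2=1+2q^2k_\theta(x)+q_0^2\|x\|^2+(K+\varepsilon\ell_\theta(x))^2+4m\varepsilon^2\ell_\theta(x).$$

Almost everywhere, $\partial_\theta E_\theta(x)\le(2-2K\varepsilon)k_\theta(x)=-2c^2k_\theta(x)$. With $I_j(x)=\int_{\theta(j)}^{\theta(j+1)}k_s(x)\,ds$, this gives

$$E_{\theta(j+1)}(x)\le E_{\theta(j)}(x)-2c^2I_j(x).\tag{3.9}$$

To estimate the inner product in (3.8), put

$$\psi_\theta(x)=\big(q^2P_Xx+m^{-2}k_\theta(x)a(\theta),\ 1+q^2k_\theta(x)\big)\in X\oplus\mathbb R.$$

Then $\|\psi_\theta(x)\|=\|v_\theta(x)\|\le c$ and, almost everywhere, $\|\partial_\theta\psi_\theta(x)\|\le(r+2)k_\theta(x)\le ck_\theta(x)$. The inner product equals $B_\lambda(\psi_{\theta(j)}(x),\psi_{\theta(l)}(x'))$, where

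$$B_\lambda\big((p,s),(p',s')\big)=\langle p,p'\rangle+\lambda ss',\qquad\lambda=e^{-|\theta(j)-\theta(l)|}.$$

When both indices increase by one, $\lambda$ does not decrease, by concavity of $\theta(\cdot)$. The scalar coordinates of $\psi$ are positive, and the bilinear form $B_\lambda$ has norm at most one. Hence the inner product decreases by at most $c^2(I_j(x)+I_l(x'))$. Together with (3.8) and (3.9), this proves (3.7).

*Next, we pass to continuous time.* By (3.9) and the choice of $b$, the norms $\|y_j(x)\|$ are nonincreasing in $j\ge-1$. So the assignment $0\mapsto0$, $y_j(x)\mapsto y_{j+1}(x)$ is well defined and nonexpansive. Extend it to a nonexpansive $U:H_0\to H_0$ by Lemma 2.2(ii).

We use the suspension construction of ergodic theory. Let $H=L^2([0,1);H_0)$, with $H_0$ embedded as the constant functions, and define

$$(T(s)g)(\omega)=U^{\lfloor\omega+s\rfloor}g\big(\omega+s-\lfloor\omega+s\rfloor\big).$$

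These mappings are nonexpansive, fix $0$ and satisfy the semigroup law. Strong continuity follows from continuity of translation in $L^2_{\rm loc}$.

*Finally, we compute the means.* For $x\in D$ we have $(T(s)Gx)(\omega)=y_{\lfloor\omega+s\rfloor-1}(x)$. Hence, with $n=\lfloor t\rfloor$ and uniformly in $x\in D$,

$$\sigma_tGx=\frac1n\sum_{j=0}^{n-1}y_j(x)+O(n^{-1})=\frac1n\sum_{j=0}^{n-1}v_{\theta(j)}(x)+O(n^{-1/2}).$$

The functions $\theta\mapsto v_\theta(x)$, $x\in D$, are uniformly bounded and have a common modulus of continuity. Also $\theta(t)-\theta(\eta t)\to0$ for each $\eta\in(0,1)$. Consequently

$$\sup_{x\in D}\|\sigma_tGx-v_{\theta(t)}(x)\|\to0.\tag{3.10}$$

Taking $x=0$ gives $\sigma_tb-\zeta_{\theta(t)}\to0$. Thus $Rb=0$, $z^*=0$ and $\delta=1$. Taking $x=\xi_{\theta(t)}$ and using (3.5) and Lemma 3.1 gives

$$z_t-a(\theta(t))-m\zeta_{\theta(t)}\to0.$$

Therefore $W=W_0$. □

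**Remark 3.4.** The constant in (3.2) is thus optimal for every $q$. Taking $W_0=\{w\}$ with $w\ne0$ shows that $z_t$ can also converge weakly to a point other than $z^*$. We do not determine which continua occur when equality holds in (3.4).

We now decide when the fixed point set alone prevents this behavior. The positive half of (i) below extends the classical case in which $F(\mathcal S)$ has an interior point (see [14]).

**Theorem 3.5.** *Fix $q\in(0,1)$ and a nonempty closed convex set $C\subset H$. Let $\mathcal S$ range over all nonexpansive semigroups on $H$ with $F(\mathcal S)=C$.*

(i) *$z_t$ converges strongly for all $\mathcal S$ and all $q$-contractions $G$ if and only if $C$ is thick.*

(ii) *$z_t$ converges weakly for all $\mathcal S$ and all $q$-contractions $G$ if and only if $C$ is thick or a singleton.*

(iii) *$z_t$ converges weakly for all $\mathcal S$ and all $Gx=b+qx$ if and only if $C$ is thick or an affine subspace.*

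*Whenever the stated condition holds, the limit is $z^*$. Whenever it fails, there is a counterexample in which $\mathcal S$ is a smooth gradient flow.*

*Proof.* The statements are invariant under translation, so we may assume $0\in C$.

*First, we prove sufficiency.* Let $C$ be thick, let $x\in H$, and use the notation of Lemma 2.5. Put $m_t=\frac1t\int_0^t\|T(s)x\|^2ds$. The functions

$$c\mapsto m_t-2\langle\sigma_tx,c\rangle=\frac1t\int_0^t\big(\|T(s)x-c\|^2-\|c\|^2\big)\,ds$$

are weakly continuous on the weakly compact set $C'$. As $t$ increases, they decrease to the weakly continuous function $\lim m_t-2\langle Rx,c\rangle$. Dini's theorem gives $[\sigma_tx-Rx]\to0$. By Lemmas 2.1 and 2.5(i), $\sigma_tx\to Rx$. Hence $\delta=0$ and $z_t\to z^*$.

If $C$ is a singleton, weak convergence follows from $W\subset C$.

Let $C$ be a subspace and $Gx=b+qx$. The inequalities $\|T(s)x-\lambda c\|\le\|x-\lambda c\|$, for $c\in C$ and $\lambda\in\mathbb R$, give the familiar identity $P_CT(s)=P_C$. Thus $R=P_C$ and $P_Cz_t=P_Cb/(1-q)=z^*$. Since $W\subset C$, we get $W=\{z^*\}$.

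*Next, we set up the counterexamples.* Suppose that $C$ is not thick. Choose vectors $e$ and $p$ as follows.

- If $C$ is not affine, take $x_0\notin C$ in its closed affine hull, and translate so that $P_Cx_0=0$. Put $e=x_0/\|x_0\|$ and $p=P_C(-qe/3)$. The functional $\langle e,\cdot\rangle$ is nonpositive and not identically zero on $C$, so $p\ne0$.
- If $C$ is a subspace, put $e=0$ and choose $p\in C$ with $\|p\|\le q$, taking $p\ne0$ unless $C=\{0\}$.

Fix $\varepsilon\in(0,1)$ and put $K=1+1/\varepsilon$. Define $[\cdot]$ with $\varrho=2(K+1)$. Choose integers $n_k\ge2$ such that the angles $\varphi_k=\pi/(2n_k)$ satisfy $\prod_{k\ge1}\cos^{n_k}\varphi_k\ge1-\varepsilon$. By Lemma 2.5(ii), there are orthonormal vectors $g_0,g_1,\dots$, all orthogonal to $e$ and $p$, with

$$\sum_{k\ge1}n_k\sqrt{2([g_{k-1}]+[g_k])}\le\varepsilon,\qquad2K([g_0]+[g_k])\le\varepsilon^2\quad(k\ge1).\tag{3.11}$$

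Let $Y$ be their closed span, and put $r_k=\prod_{i=1}^k\cos^{n_i}\varphi_i$, with $r_0=1$. Starting from $w_0=g_0$, form a sequence $\{w_j\}$ whose $k$th block is

$$r_{k-1}\cos^i\varphi_k\,\big(\cos(i\varphi_k)g_{k-1}+\sin(i\varphi_k)g_k\big),\qquad i=1,\dots,n_k.$$

This block ends at $w_{j_k}=r_kg_k$. If $w_j$ is its $i$th point, then $w_{j-1}-w_j$ is a positive multiple of $\sin(i\varphi_k)g_{k-1}-\cos(i\varphi_k)g_k$. That vector is orthogonal to $w_j$ and has nonpositive inner product with every later point. So $w_{j-1}-w_j$ is an outward normal at $w_j$ to

$$D_j=\overline{\operatorname{conv}}\{w_i:i\ge j\},\qquad j\ge1.$$

Let $D_0$ be the closed unit ball of $Y$, and let

$$D_{-1}=\{x\in Y+\mathbb Re:\ \|x\|\le K+1,\ \langle x,e+g_0+g_k\rangle\le K\text{ for all even }k\ge2\}.$$

The sets $D_j$, $j\ge-1$, are weakly compact, convex and decreasing. They contain $0$, since $w_{j_k}\rightharpoonup0$. Every choice of $d_j\in D_j$ satisfies $d_j\rightharpoonup0$. Hence the sets $C_j=C+D_j$ are closed, convex and decreasing, with intersection $C$. Write $P_j=P_{C_j}$.

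*Next, we estimate these projections.* Suppose that $\|x\|\le K+1$ and $x=c+d+\nu+y$, where $c\in\{0,p\}$, $d\in D_j$, $\nu$ is an outward normal to $C$ at $c$, and $\nu+y$ is an outward normal to $D_j$ at $d$. Write $P_jx=c'+d'$ with $c'\in C$ and $d'\in D_j$. Then $\|c'\|\le\varrho$, and the projection inequality yields

$$\|P_jx-c-d\|^2\le\langle\nu+y,\,c'-c+d'-d\rangle\le\langle y,c'-c\rangle\le2[y].\tag{3.12}$$

Apply this with $x=c+w_{j-1}$, $d=w_j$ and $\nu=0$. Adding the errors by (3.11) and using $r_k\ge1-\varepsilon$, we get

$$\|P_{j_k}\cdots P_1(c+g_0)-(c+g_k)\|\le2\varepsilon,\qquad c\in\{0,p\}.\tag{3.13}$$

For $k\ge1$, let $c_k=0$ if $k$ is odd and $c_k=p$ if $k$ is even. We choose $G$ so that

$$\|Gg_k\|\le K+1,\qquad\|P_0P_{-1}Gg_k-(c_k+g_0)\|\le3\varepsilon.\tag{3.14}$$

If $C$ is a subspace, take $Gx=g_0+\|P_{\rm ev}x\|\,p$, where $P_{\rm ev}$ projects onto the closed span of $g_2,g_4,\dots$. This is a $q$-contraction with $Gg_k=c_k+g_0\in C_0$, so (3.14) holds.

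If $C$ is not affine, take $Gx=Kg_0+qx$, and put

$$d_k=\begin{cases}Gg_k,&k\text{ odd},\\ Gg_k-\frac q3(e+g_0+g_k),&k\text{ even}.\end{cases}$$

For even $k$, the point $d_k$ is the projection of $Gg_k$ onto the $k$th half-space defining $D_{-1}$, and it satisfies the other constraints. So in both cases $d_k=P_{D_{-1}}Gg_k$. Apply (3.12) with $c=0$, taking $\nu=0$ for odd $k$ and $\nu=qe/3$ for even $k$. This gives $\|P_{-1}Gg_k-d_k\|\le\varepsilon$.

Now write $d_k=c_k+\nu_k+y_k$ with $y_k=P_Yd_k$. Here $\nu_k=0$ for odd $k$ and $\nu_k=-qe/3-p$ for even $k$. Thus $\nu_k$ is an outward normal to $C$ at $c_k$ and is orthogonal to $Y$. The vector $y_k$ equals $Kg_0+qg_k$ or $(K-q/3)g_0+(2q/3)g_k$. Applying (3.12) with $d=y_k/\|y_k\|$, we obtain

$$\Big\|P_0d_k-c_k-\frac{y_k}{\|y_k\|}\Big\|\le\varepsilon,\qquad\text{while}\quad\Big\|\frac{y_k}{\|y_k\|}-g_0\Big\|\le\frac1{K-1}=\varepsilon.$$

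This proves (3.14) in the second case too.

*Finally, we deduce divergence.* Apply Lemma 2.6 to $C_{-1}\supset C_0\supset\cdots$ with tolerance $\varepsilon/(K+1)$. By (3.13) and (3.14), there are a smooth gradient flow with $F(\mathcal S)=C$ and times $t_k\to\infty$ such that

$$\|\sigma_{t_k}Gg_k-g_k-c_k\|\le6\varepsilon.$$

Lemma 3.1 with $y=g_k$ gives

$$\Big\|z_{t_k}-g_k-\frac{c_k}{1-q^2}\Big\|\le\frac{q\|c_k\|}{1-q^2}+\frac{6\varepsilon}{1-q}.$$

For small $\varepsilon$, the odd terms stay close to an orthonormal sequence, so $z_t$ does not converge strongly. If $p\ne0$, then $\langle z_{t_k},p/\|p\|\rangle$ is at most $6\varepsilon/(1-q)$ for odd $k$, and at least $\|p\|/(1+q)-6\varepsilon/(1-q)$ for even $k$. Since $p$ was chosen before $\varepsilon$, weak convergence fails for small $\varepsilon$.

We have $p\ne0$ whenever $C$ is not a singleton, and $G$ has the form $b+qx$ whenever $C$ is not affine. Necessity follows in (i), (ii) and (iii). □

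**Corollary 3.6.** *There are a smooth gradient flow on $\ell^2$ with a fixed point and a vector $u$ such that, for every $\alpha\in(0,1)$, the solution $y_t$ of (1.5) has no weak limit as $t\to\infty$.*

*Proof.* Fix $\alpha_0\in(0,1)$. Apply Theorem 3.5(iii) to a nondegenerate segment through $0$ in $\ell^2$, with $q=1-\alpha_0$. We obtain a potential $\Phi$ with $\min\Phi=\Phi(0)=0$ and a vector $u=b/\alpha_0$ for which $y_t(\alpha_0)$ diverges weakly. Equation (1.5) gives $\|y_t(\alpha)\|\le\|u\|$ and

$$\|y_t(\alpha)-y_t(\alpha_0)\|\le\frac{2|\alpha-\alpha_0|}{\alpha_0}\|u\|.$$

So weak divergence persists on a neighborhood of $\alpha_0$.

Countably many such neighborhoods cover $(0,1)$. Let $(\Phi_i,u_i)$ be the corresponding data. Replacing them by $(\lambda_i^2\Phi_i(\cdot/\lambda_i),\lambda_iu_i)$ multiplies the solutions by $\lambda_i$ and keeps the gradients $1$-Lipschitz. We may therefore assume $\|u_i\|\le2^{-i}$.

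On the Hilbert direct sum, which is isometric to $\ell^2$, take $u=(u_i)$ and $\Phi(x)=\sum_i\Phi_i(x_i)$. The sum is finite because $0\le\Phi_i(x_i)\le\|x_i\|^2/2$. Equation (1.5) splits into its components, and for each $\alpha$ at least one component diverges weakly. □
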